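# Optimal Private Sketches for Linear Regression under Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A private sketch is a summary of a dataset on which ordinary regression solvers can be run repeatedly at no further privacy cost. We determine how accurate such a summary can be. Consider $n$ rows in the unit ball of $\mathbb R^d$. We first show that every private oblivious linear sketch preserving the $\ell_1$ objective has additive error nearly linear in $n$ once $d\gtrsim\log n$, even if its randomness is secret and its noise is arbitrary. We then construct a data-adaptive $(\varepsilon,\delta)$-private sketch with relative error $\mu$ and additive error $\tilde O(d/(\mu\varepsilon))$. This is optimal up to logarithmic factors for $\mu\ge d^{-1/2}$. The same release preserves every convex loss of polynomial growth. At constant relative error it has the optimal additive error for each of them, again up to logarithmic factors, and we give this error in closed form. The construction takes time exponential in $d$. If one-way functions exist, polynomial time is impossible for $\ell_1$ at any constant distortion.

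## 1 Introduction

An analyst who fits a linear model to sensitive data seldom fits only one. Features are dropped, constraints are added, and least squares is replaced by a robust loss. If $A=[X;y]$ has rows $a_1,\dots,a_n$, all of these problems depend on the data only through objectives of the form
$$F^\ell_A(x)=\sum_{i=1}^n\ell(\langle a_i,x\rangle).$$
It is therefore useful to publish, under differential privacy (DP), one weighted matrix whose objectives approximate those of $A$ for every $x$. For least squares the cost of doing so is well understood (Blocki et al., 2012; Dwork et al., 2014; Sheffet, 2017).

Das and Dasgupta (2025) took up the problem for the $\ell_1$ loss. They add noise to the oblivious sketch of Munteanu et al. (2023), and prove that the noise contributes $\Omega(n)$ to the objective if the sketching matrix is public. Keeping the matrix secret lowers the noise level, but their error bound is still at least $n$ times that level. They ask for lower bounds under hidden randomness, and for $\ell_1$ sketches that avoid this amplification. Behind both lies the question we address: *what is the smallest error of a private sketch for a given regression loss?*

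We begin by showing that secrecy cannot rescue oblivious $\ell_1$ sketches. If $SA+E$ is private and preserves the $\ell_1$ objective within a factor $C$, its additive error is $\Omega(n/(C\sqrt{\log n}))$ for $d\ge\ln n+2$. This holds for any number of rows and any joint law of $S$ and $E$ (Theorem 4.2).

Our main result answers the question. For a convex loss $\ell$ of polynomial growth, put
$$\Lambda_d(\ell)=\max_{d^{-1/2}\le|z|\le1}\frac{\ell(z)}{z^2}.$$
At constant relative error, the optimal additive error of a private sketch is
$$\tilde\Theta\Big(\frac{\sqrt d\,\Lambda_d(\ell)}{\varepsilon}\Big).\tag{1}$$
A single sketch, built without knowing the loss, attains (1) for all losses at once (Theorem 5.5). The lower bound holds even for mechanisms that are tailored to one loss and may output any data structure (Theorem 6.2). For $\ell_1$ we also determine the dependence on the relative error $\mu\ge d^{-1/2}$. The optimal additive error is $\tilde\Theta(d/(\mu\varepsilon))$, and $\tilde O(d/\mu^2)$ rows suffice (Corollary 5.6 and Theorem 6.3).

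The construction rests on a balance between scales. A residual of size $\tau$ contributes $\ell(\tau)$ to the objective. Finding a direction in which such residuals are miscounted takes only about $\exp(\min\{d,\tau^{-2}\})$ random trials. So the residuals that carry the most loss are the cheapest to correct privately.

Our algorithm runs in polynomial time only for fixed $d$. Assuming one-way functions, no polynomial-time private $\ell_1$ sketch has constant distortion and additive error $\mathrm{poly}(d)\,n^{0.99}$ (Theorem 6.4).

## 2 Related Work

**Private sketches for regression.** For the squared loss, perturbing $A^\top A$ gives additive error $\tilde O(\sqrt d/\varepsilon)$ (Dwork et al., 2014). Secret Gaussian projections are an alternative (Blocki et al., 2012; Sheffet, 2017; Lev et al., 2026). Perturbing moments extends to polynomial losses, but not to the $\ell_1$, quantile or Huber losses. Das and Dasgupta (2025) treat $\ell_1$, and their lower bounds require a public sketching matrix.

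**Query release with relative error.** The best previous bound we know for general losses follows from PREM (Ghazi et al., 2025), a relative-error version of private multiplicative weights (Hardt and Rothblum, 2010). For a domain $\mathcal X$ and a query family $\mathcal Q$, its additive error is $\tilde O(\sqrt{\log|\mathcal X|}\log|\mathcal Q|/(\mu\varepsilon))$, which is nearly optimal for worst-case families. Applied to nets of rows and directions, it gives $\tilde O(d^{3/2}/(\mu\varepsilon))$ for each $\ell_p$ loss. We improve this by a factor $\sqrt d$ for $p=1$ and by a factor $d$ for $p>2$.

Our phases and reweighting steps are those of PREM, and the privacy accounting follows Kaplan et al. (2021) and Cohen and Lyu (2023). We replace the fixed query family by random halfspaces at many scales, each scale with its own tolerance, and we recover all losses from the resulting smoothed counts.

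**Margins.** The idea that a margin $\tau$ can replace the dimension by $\tau^{-2}$ is familiar from PAC-Bayes bounds (Langford and Shawe-Taylor, 2002). It also appears in work on private halfspaces (Blum et al., 2013; Nguyen et al., 2020). Our random halfspaces form a probabilistic representation in the spirit of Beimel et al. (2013).

**Graph cuts.** Cuts are the $\ell_1$ objective of an incidence matrix at $0/1$ vectors. Eliáš et al. (2026) and Liu and Meng (2026) release them in polynomial time with optimal error $\tilde\Theta(d/(\mu\varepsilon))$ on $d$ vertices. Cut vectors have norm up to $\sqrt d$, so for unit vectors their lower bounds give only $\tilde\Omega(\sqrt d/(\mu\varepsilon))$. Our results show that general matrices are harder than graphs, both statistically and computationally.

**Lower-bound techniques.** We use fingerprinting (Bun et al., 2014; Dwork et al., 2014) in the score-attack form of Cai et al. (2023). Combining it with reconstruction is due to Bun et al. (2014), and Hadamard reconstruction to Dwork and Yekhanin (2008). Signature-based hardness originates with Dwork et al. (2009) and Ullman and Vadhan (2011), and Ghazi et al. (2026) apply it to clustering coresets. We add a cut gadget like that of Gupta et al. (2013), and amplify by tensoring as Bhaskara and Vijayaraghavan (2011) do for matrix norms.

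## 3 Preliminaries

The dataset is $A=[X;y]\in\mathbb R^{n\times d}$ with $n,d\ge2$, so $d$ counts the response column. Rows have Euclidean norm at most $1$. With $\beta_{-1}=[\beta^\top,-1]^\top$ we have $A\beta_{-1}=X\beta-y$. We state guarantees for $\|x\|_2\le1$. A row bound $B$ and a radius $\rho$ are handled by passing to the loss $z\mapsto\ell(B\rho z)$.

**Definition 3.1 (Differential privacy).** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(A)\in\mathcal E]\le e^\varepsilon\Pr[\mathcal M(A')\in\mathcal E]+\delta$ for all events $\mathcal E$ and all $A,A'$ that differ in one row.

**Definition 3.2 (Losses).** For $q\ge1$, a *$q$-loss* is a convex function $\ell:\mathbb R\to[0,\infty)$ with $\ell(0)=0$ and $\ell(\lambda z)\le\lambda^q\ell(z)$ for all $z$ and all $\lambda\ge1$. It is *homogeneous* if equality always holds.

The $\ell_p$ losses $|z|^p$ and the quantile losses are homogeneous. The Huber losses are $2$-losses.

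A *weighted sketch* $(\tilde A,w)$ has rows $\tilde a_j$, weights $w_j\ge0$ and objectives $\tilde F^\ell(x)=\sum_jw_j\ell(\langle\tilde a_j,x\rangle)$. We write
$$u\approx_{\mu,\Delta}v\quad\text{if}\quad u\le e^\mu v+\Delta\ \text{ and }\ v\le e^\mu u+\Delta .$$
Unless stated otherwise, $\varepsilon\in(0,1]$ and $\mu,\delta,\nu\in(0,1/2]$, where $\nu$ is a failure probability. Set $L=\ln(nd/(\mu\delta\nu))>3$. The notation $\tilde O,\tilde\Theta$ hides powers of $L$. The standard normal distribution function is $\Phi$.

## 4 Oblivious Sketches with Hidden Randomness

**Definition 4.1 (Hidden-randomness sketches).** The family $\mathcal F_{\rm hid}$ consists of the $(\varepsilon,\delta)$-DP mechanisms that release $\tilde A=SA+E$, where the pair $(S,E)$ is independent of $A$. The number of rows and the joint law of $(S,E)$ are arbitrary. Privacy is measured over the randomness of both $S$ and $E$.

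Data-independent weights released with the sketch can be absorbed into $S$ and $E$ by postprocessing. The family therefore contains all four constructions of Das and Dasgupta (2025).

**Theorem 4.2 (Lower bound for hidden sketches).** *Let $\varepsilon\le1$, $\delta\le1/(50n)$ and $C\ge1$. Suppose that a mechanism in $\mathcal F_{\rm hid}$ satisfies, for each fixed $A$ and unit vector $x$,*
$$\Pr\big[\|Ax\|_1-\Delta\le\|\tilde Ax\|_1\le C\|Ax\|_1+\Delta\big]\ge0.99 .$$
*Then, for an absolute constant $c>0$ and every integer $2\le k\le d$,*
$$\Delta\ge\frac{c\,n^{1-1/(k-1)}}{C\sqrt k}.$$
*In particular, $\Delta=\Omega(n/(C\sqrt{\log n}))$ when $d\ge\ln n+2$.*

To treat both dense and sparse vectors correctly, $S$ must have rows with large individual entries. If the noise is small, such a row reveals the direction of a record. The observer does not need to know which record it came from, so hiding $S$ gives little protection. Appendix A contains the proof.

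## 5 Private Sketch via Adaptive Reweighting

We avoid Theorem 4.2 by letting the weights depend on the data. The algorithm fits the *smoothed counts*
$$G_A(x,t,\sigma)=\sum_{i=1}^n\Phi\Big(\frac{\langle a_i,x\rangle-t}{\sigma}\Big),$$
which count the residuals above $t$ at resolution $\sigma$. We write $\tilde G$ for the corresponding weighted sum over the sketch.

### 5.1 Construction

Let $\mathcal X$ be the set of points of $e^{-4L}\mathbb Z^d$ in the unit ball, so that $\ln|\mathcal X|\le5dL$. Put $d'=d+2$. Lift each $a\in\mathcal X$ to the unit vector $\bar a=(a,\sqrt{1-\|a\|_2^2},1)/\sqrt2\in\mathbb R^{d'}$, and let $H_z=\{a\in\mathcal X:\langle\bar a,z\rangle>0\}$. For $Q_{x,t,\sigma}=\mathcal N(\sqrt2\,(x,0,-t),\sigma^2I_{d'})$ we have
$$\Pr_{z\sim Q_{x,t,\sigma}}[a\in H_z]=\Phi\Big(\frac{\langle a,x\rangle-t}{\sigma}\Big).\tag{2}$$
A smoothed count is thus an average of halfspace counts. For $j=0,\dots,J$, with $J=\lceil2Ld'\rceil$, define
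$$\sigma_j=e^{-j/d'},\qquad\pi_j=\mathcal N\big(0,(\sigma_j^2+1/d')I_{d'}\big),\qquad K_j=d'\ln\Big(1+\frac1{d'\sigma_j^2}\Big).$$
The next lemma shows that sampling from $\pi_j$ probes all $x$ and $t$ at once.

**Lemma 5.1 (Change of measure).** *If $\|x\|_2\le1$, $|t|\le2$ and $e^{-1/d'}\sigma_j\le\sigma\le\sigma_j$, then every measurable set $V$ satisfies $Q_{x,t,\sigma}(V)^2\le e^{1+11K_j}\pi_j(V)$.*

The algorithm reads the data only through noisy comparisons. The call $\mathrm{Test}(v)$ adds fresh logistic noise of scale $b$ to $v$, and is *positive* if the sum is positive. This happens with probability $1/(1+e^{-v/b})$.

**Calibration.** We set
$$I=\lceil\log_2n\rceil,\qquad T=\lceil200dL/\mu^2\rceil,\qquad N=n(T+3),\qquad Z=10ITN(J+1)/\nu,$$
$$b=\frac{20\sqrt{3ITL}}{\varepsilon},\qquad M_j=\lceil Z^3e^{1+11K_j}\rceil,\qquad\theta_j=1+b\ln(ZM_j).$$
Since $\ln Z=O(L)$,
$$b=O\big(L^{3/2}\sqrt d/(\mu\varepsilon)\big),\qquad\theta_j=O\big(b(L+K_j)\big).\tag{3}$$
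All tests use the same noise scale, but coarse scales get a much smaller tolerance $\theta_j$ than fine ones.

---

**Algorithm 1: Private multiscale sketch**

**Require:** $A$ with rows in the unit ball, and parameters $\varepsilon,\delta,\mu,\nu$.
**Ensure:** A weighted sketch $(\tilde A,w)$.

1. Round each row into $\mathcal X$, coordinatewise towards zero. Let $D(Y)$ be the number of rounded rows in $Y\subseteq\mathcal X$. Set $U\leftarrow\mathcal X$ and $w\leftarrow0$.
2. For $s=0,1,\dots$, while $n_s:=2^{-s}n\ge8\theta_0$, run a *phase*. Set $P(a)\leftarrow n_s/|\mathcal X|$ for all $a\in U$, and repeat the following *round* at most $T$ times.
   - (a) Set $R\leftarrow U$ and $R^+,R^-\leftarrow\emptyset$.
   - (b) Repeat the following *sweep* until some sweep has no positive test, and at most $N$ times. For each $j=0,\dots,J$ and each of $M_j$ fresh samples $z\sim\pi_j$, let $Y=R\cap H_z$.
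     - If $\mathrm{Test}(D(Y)-e^\mu P(Y)-\theta_j)$ is positive, move $Y$ from $R$ to $R^+$.
     - Otherwise, if $\mathrm{Test}(e^{-\mu}P(Y)-D(Y)-\theta_j)$ is positive, move $Y$ from $R$ to $R^-$.
   - (c) If $\mathrm{Test}(3n_s/8-D(U\setminus R))$ is positive, set $w(a)\leftarrow P(a)$ for $a\in R$, set $U\leftarrow U\setminus R$, and end the phase.
   - (d) Otherwise, multiply $P$ by $e^{\mu/2}$ on $R^+$ and by $e^{-\mu/2}$ on $R^-$.
3. Release the points of $\mathcal X$ that have positive weight, with their weights.

---

The running time is $e^{O(dL)}$ in the real-arithmetic model.

### 5.2 Privacy and Utility Guarantees

The algorithm makes exponentially many tests, but any one row takes part in few positive ones.

**Lemma 5.2 (Charging positive tests).** *Consider a bounded number of adaptively chosen tests, and let $h\ge L$. Suppose that, for any neighbouring datasets and along any transcript, the two values of each tested quantity differ by at most $1$, and at most $h$ positive tests have differing values. If $b\ge20\sqrt{hL}/\varepsilon$, then the transcript is $(\varepsilon,\delta)$-DP.*

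**Theorem 5.3 (Privacy of Algorithm 1).** *Algorithm 1 is $(\varepsilon,\delta)$-DP.*

*Proof.* Fix the samples $z$. The sets, the measure $P$ and the output are then functions of the test outcomes. Each tested value depends on the data through one term $\pm D(Y)$. If a rounded row $a$ is replaced by $a'$, this term changes by at most $1$, and only if $Y$ contains $a$ or $a'$. The sets with positive tests in step (b) of one round are disjoint, so at most two of them contain $a$ or $a'$. Step (c) adds one test per round. Lemma 5.2 applies with $h=3IT$. ∎

**Theorem 5.4 (Accuracy at every scale).** *With probability at least $1-\nu$, simultaneously for all $\|x\|_2\le1$, $|t|\le2$ and $\sigma\in[e^{-2L},1]$,*
$$\tilde G(x,t,\sigma)\approx_{\mu,\Gamma(\sigma)}G_A(x,t,\sigma),\qquad\Gamma(\sigma)=O\Big(\frac{L^{7/2}\sqrt d}{\mu\varepsilon}\Big)\cdot\min\{d,\sigma^{-2}\}.$$

*Proof sketch.* By Lemma 5.1, a sweep with no positive test certifies all smoothed counts on $R$. If $R$ holds most of the remaining data, its weights become final. Otherwise step (d) reduces the relative entropy between $D$ and $P$, which can happen fewer than $T$ times in a phase. Appendix B gives the full proof. ∎

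Integrating over the threshold $t$, at a resolution proportional to $t$, gives the main upper bound.

**Theorem 5.5 (Utility of Algorithm 1).** *On the event of Theorem 5.4, the following hold simultaneously for every $q\ge1$, every $q$-loss $\ell$ and every $\|x\|_2\le1$.*

1. *If $\ell$ is homogeneous, then $\tilde F^\ell(x)\approx_{\mu,\Delta}F^\ell_A(x)$ with $\Delta=O_q\big(L^{11/2}\sqrt d\,\Lambda_d(\ell)/(\mu\varepsilon)\big)$.*
2. *In general, $\tilde F^\ell(x)\approx_{5q\mu,\Delta}F^\ell_A(x)$ with $\Delta=O_q\big(L^{11/2}\sqrt d\,\Lambda_d(\ell)/(\mu^3\varepsilon)\big)$.*

The release may have many rows, but it can be compressed by postprocessing. Every matrix $M$ with $d$ columns has a rescaled subset $M'$ of $O(\mu^{-2}d\log(d/\mu))$ rows such that $\|M'x\|_1\approx_{\mu,0}\|Mx\|_1$ for all $x$ (Talagrand, 1990; Cohen and Peng, 2015).

**Corollary 5.6 (Private $\ell_1$ sketch).** *There is an $(\varepsilon,\delta)$-DP mechanism that outputs a matrix $\tilde A$ with $O(\mu^{-2}d\log(d/\mu))$ rows such that, with probability at least $1-\nu$,*
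$$\|\tilde Ax\|_1\approx_{\mu,\,\Delta\|x\|_2}\|Ax\|_1\quad\text{for all }x\in\mathbb R^d,\qquad\Delta=O\Big(\frac{L^{11/2}d}{\mu\varepsilon}\Big).$$
*On this event, for every constraint set $\mathcal C$, any minimiser $\hat\beta$ of $\|\tilde A\beta_{-1}\|_1+\Delta\|\beta_{-1}\|_2$ over $\mathcal C$ satisfies*
$$\|X\hat\beta-y\|_1\le\inf_{\beta\in\mathcal C}\big(e^{2\mu}\|X\beta-y\|_1+4\Delta\|\beta_{-1}\|_2\big).$$

## 6 Lower Bounds

### 6.1 Additive Error

Call a mechanism a *$(\mu,\Delta)$-release for $\ell$* if, on every $A$, it outputs a measurable function $\hat F$ such that, with probability at least $3/4$, $\hat F(x)\approx_{\mu,\Delta}F_A^\ell(x)$ for all $\|x\|_2\le1$. Its size, form and running time are unrestricted. Theorems 6.2 and 6.3 assume
$$2^{-\sqrt d}\le\varepsilon\le1,\qquad\delta\le\varepsilon/d,\qquad n\ge d^{5/2}/\varepsilon.\tag{4}$$
Both are proved by turning an accurate release into an estimator that the following lemma forbids.

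**Lemma 6.1 (Fingerprinting).** *Let $m\ge200$, and let $W\in\mathbb R^{m\times k}$ have independent $\mathcal N(0,1/k)$ entries. Given $W$, draw $N$ independent records $(u_i,v_i)$, where $u_i$ is uniform on $\{\pm1\}^k$ and $v_i=Wu_i+\xi_i$ with independent $\xi_i\sim\mathcal N(0,I_m)$. Let $\varepsilon\le1$ and $\delta\le\varepsilon/\sqrt{mk}$. If an $(\varepsilon,\delta)$-DP estimator satisfies $\|\hat W-W\|_F\le\sqrt m/10$ with probability at least $2/3$, then $N\ge k\sqrt m/(40\varepsilon)$.*

**Theorem 6.2 (Lower bound for every loss).** *Fix $q\ge1$ and any $\mu>0$, however large. There is $c=c(q,\mu)>0$ such that, if $d\ge1/c$ and (4) holds, every $(\varepsilon,\delta)$-DP $(\mu,\Delta)$-release for a $q$-loss $\ell$ has*
$$\Delta\ge c\,\sqrt d\,\Lambda_d(\ell)/\varepsilon .$$

**Theorem 6.3 (Lower bound for $\ell_1$).** *There is an absolute $c>0$ such that, if $d\ge1/c$, $\mu\le1/2$ and (4) holds, every $(\varepsilon,\delta)$-DP $(\mu,\Delta)$-release for $\ell(z)=|z|$ has*
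$$\Delta\ge\frac{c\,d\,\min\{1/\mu,\sqrt d\}}{\varepsilon\,\ln^{3/2}(d/\varepsilon)} .$$

### 6.2 Running Time

**Theorem 6.4 (Hardness at every constant distortion).** *Assume that one-way functions exist. Fix $C\ge1$ and an integer $e_0\ge1$, and let $n=d^{e_0}$. No polynomial-time $(1,1/(10n))$-DP mechanism outputs, for every $d$ and $A$ and with probability at least $2/3$, a rational matrix $\tilde A$ with*
$$\|Ax\|_1-\tfrac nd\|x\|_2\le\|\tilde Ax\|_1\le C\|Ax\|_1+\tfrac nd\|x\|_2\qquad\text{for all }x .$$

Taking $e_0$ large excludes additive error $\mathrm{poly}(d)\,n^{1-\gamma}$ for every fixed $\gamma>0$. The proofs for this section are in Appendix C.

## 7 Results and Discussion

Theorems 5.5 and 6.2 together establish (1). The table evaluates it for common losses, at constant relative error and under (4).

| Loss | $\Lambda_d(\ell)$, up to constants | Optimal additive error |
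|---|---|---|
| $\ell_1$ and quantile | $\sqrt d$ | $\tilde\Theta(d/\varepsilon)$ |
| $\ell_p$, $1\le p\le2$ | $d^{1-p/2}$ | $\tilde\Theta(d^{(3-p)/2}/\varepsilon)$ |
| $\ell_p$, fixed $p\ge2$ | $1$ | $\tilde\Theta(\sqrt d/\varepsilon)$ |
| Huber, slope $1$, threshold $h\le1$ | $\min\{1/h,\sqrt d\}$ | $\tilde\Theta(\min\{\sqrt d/h,\,d\}/\varepsilon)$ |

**Price of robustness.** A loss costs as much as the smallest quadratic that dominates it on $d^{-1/2}\le|z|\le1$. Least absolute deviations therefore costs a factor $\sqrt d$ more than least squares. Committing to the loss before the release saves at most logarithmic factors.

**Price of obliviousness.** When $d$ is a power of $\log n$, with $d\ge\ln n+2$, and $\varepsilon$ is constant, oblivious linear $\ell_1$ sketches have error $\Omega(n/\sqrt{\log n})$. Adaptive sketches have polylogarithmic error. The amplification of noise observed by Das and Dasgupta (2025) is thus inherent in the form $SA+E$, and privacy itself does not require it.

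## 8 Conclusion

We have determined, up to logarithmic factors, the optimal additive error of a private sketch for every convex loss of polynomial growth, and shown that one sketch attains all of these bounds. Three gaps remain. The dependence on $\mu$ is settled only for $\ell_1$ with $\mu\ge d^{-1/2}$. Theorem 4.2 concerns sketches evaluated through the $\ell_1$ objective and does not cover arbitrary decoders. Finally, our algorithm is impractical for large $d$, and Theorem 6.4 leaves room for efficient sketches whose distortion grows with $d$.

## A Proofs for Section 4

**Lemma A.1.** *Let $X_1,\dots,X_r$ be random variables, not necessarily independent, with $\mathbb EX_j^2=\tau_j^2$ and $\mathbb EX_j^4\le4\tau_j^4$. Then $\Pr[\sum_j|X_j|\ge\frac14\sum_j\tau_j]\ge1/16$.*

*Proof.* Hölder's inequality gives $\mathbb E|X_j|\ge\tau_j/2$. The $L_2$ norm of $\sum_j|X_j|$ is at most $\sum_j\tau_j$. Apply the Paley–Zygmund inequality at half the mean. ∎

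**Proof of Theorem 4.2.** We may assume $\Delta\le10^{-6}n/C$. Let $s_j=\|S_{j,:}\|_2$ and $m_j=\|S_{j,:}\|_\infty$. Let $\zeta_j$ be the Euclidean norm of the first $k$ entries of $E_{j,:}$. We identify $\mathbb R^k$ with the first $k$ coordinates of $\mathbb R^d$.

*The noise is small.* Take $A=0$ and $x$ uniform on the unit sphere of $\mathbb R^k$. Then $\Pr[\|Ex\|_1>\Delta]\le0.01$. Given $E$, Lemma A.1 applies to $(Ex)_j$ with $\tau_j=\zeta_j/\sqrt k$. Hence, except with probability $0.16$,
$$\textstyle\sum_j\zeta_j\le4\sqrt k\,\Delta .$$

*The rows of $S$ are long.* Take $A=ze_1^\top$ with $z$ uniform on $\{\pm1\}^n$, and $x=e_1$. Using accuracy on $A$ and on $0$, we get $\|Sz\|_1\ge n-2\Delta\ge n/2$ with probability at least $0.98$. Also $\mathbb E_z\|Sz\|_1\le\sum_js_j$. By Markov's inequality, $\sum_js_j\ge n/4$ except with probability $0.04$.

*Flat rows contribute little.* Let $\sqrt\rho=10^{-4}/C$, and call row $j$ *flat* if $m_j\le\sqrt\rho\,s_j$. Now let the $z_i$ be independent, each a random sign with probability $\rho$ and zero otherwise. By Markov's inequality for $\|z\|_1$ and accuracy on $ze_1^\top$ and on $0$, we have $\|Sz\|_1\le100C\rho n+2\Delta$ with probability at least $0.97$. For a flat row,
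$$\mathbb E_z(Sz)_j^2=\rho s_j^2,\qquad\mathbb E_z(Sz)_j^4\le3\rho^2s_j^4+\rho m_j^2s_j^2\le4\rho^2s_j^4 .$$
By Lemma A.1, except with probability $0.48$,
$$\sum_{j\text{ flat}}s_j\le\frac{4(100C\rho n+2\Delta)}{\sqrt\rho}\le\frac n8 .$$

With probability at least $0.32$, the pair $(S,E)$ satisfies all three conclusions. In that case
$$\Sigma:=\sum_jm_j\ge\frac{\sqrt\rho\,n}8\ge\frac{10^{-5}n}C,\qquad\sum_j\zeta_j\le\frac{\eta\Sigma}2,\qquad\text{where }\eta:=\frac{8\cdot10^5\,C\sqrt k\,\Delta}{n}.$$
If $\eta\ge1/2$ we are done, so assume $\eta<1/2$. Call row $j$ *clean* if $m_j>0$ and $\zeta_j\le\eta m_j$. The sum of $m_j$ over clean rows is at least $\Sigma/2$.

*The attack.* Choose $i\in[n]$ and a unit vector $a\in\mathbb R^k$ uniformly. Let $A$ have $a$ in row $i$ and zeros elsewhere. An observer restricts $\tilde A$ to its first $k$ columns and samples a row with probability proportional to its Euclidean norm. The observer *succeeds* if the sine of the angle between this row and $a$ is at most $\eta$, and fails if all rows vanish.

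Fix $(S,E)$ as above. The row norms sum to at most $2\Sigma$. For each clean $j$, with probability at least $1/n$ we have $|S_{ji}|=m_j$. Row $j$ is then within $\eta m_j$ of $\pm m_ja$, so its norm is at least $m_j/2$ and choosing it is a success. The overall success probability is therefore at least
$$0.32\cdot\frac1n\cdot\frac{\Sigma/4}{2\Sigma}=\frac1{25n}.$$

On the neighbouring dataset $0$, the chosen row is independent of $a$. The squared sine then has the $\mathrm{Beta}(\frac{k-1}2,\frac12)$ law, which stochastically dominates $\mathrm{Beta}(\frac{k-1}2,1)$. So the success probability is at most $\eta^{k-1}$.

Applying privacy for each $(i,a)$ and averaging gives $1/(25n)\le e\,\eta^{k-1}+1/(50n)$. Thus $\eta\ge n^{-1/(k-1)}/150$, which is the claim. The last statement follows by taking $k=\lceil\ln n\rceil+1$. ∎

## B Proofs for Section 5

**Proof of Lemma 5.1.** Write $Q=\mathcal N(c,\sigma^2I_{d'})$, where $\|c\|_2^2\le10$. Put $u=1/(d'\sigma_j^2)$ and $s^2=\sigma_j^2(1+u)\ge\sigma^2$, so that $\pi_j=\mathcal N(0,s^2I_{d'})$. A Gaussian integral gives
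$$\int\frac{Q^2}{\pi_j}=\Big(\frac{s^2}{\sigma\sqrt{2s^2-\sigma^2}}\Big)^{d'}\exp\Big(\frac{\|c\|_2^2}{2s^2-\sigma^2}\Big)\le\Big(\frac s\sigma\Big)^{d'}e^{10/s^2}.$$
Here $(s/\sigma)^{d'}\le e(1+u)^{d'/2}=e^{1+K_j/2}$ and $1/s^2=d'u/(1+u)\le K_j$. By Cauchy–Schwarz, $Q(V)^2\le\pi_j(V)\int Q^2/\pi_j$. ∎

**Proof of Lemma 5.2.** Fix neighbours $A,A'$. Put $\lambda=2L/\varepsilon\ge1$ and $\gamma=4\lambda^2/b^2$. Since $h\ge L$, we have $\lambda/b\le1/10$.

Consider a test that has value $v$ under $A$ and $v-bs$ under $A'$, where $0<|s|\le1/b$. Let $p$ be its probability of being positive under $A$, and let $\zeta=1-p+pe^{-s}$. Under $A'$, the positive and negative outcomes have probabilities $pe^{-s}/\zeta$ and $(1-p)/\zeta$. The privacy loss of the test is therefore $\ln\zeta+s\chi$, where $\chi$ indicates a positive outcome. Under $A$, given the past,
$$\mathbb E\,e^{\lambda(\ln\zeta+s\chi)-\gamma\chi}=\zeta^\lambda\big(1-p+pe^{\lambda s-\gamma}\big)\le\exp\Big(p\big[\lambda(e^{-s}-1)+e^{\lambda s-\gamma}-1\big]\Big).$$
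We have $|\lambda s-\gamma|\le1.4\lambda/b$, and $e^u\le1+u+u^2$ for $|u|\le1$. So the bracket is at most
$$\lambda s^2-\gamma+(\lambda s-\gamma)^2\le(1-4+1.96)\lambda^2/b^2<0 .$$

Tests with equal values have no privacy loss. Iterating the conditional bound over the other tests, of which at most $h$ are positive, shows that the total loss $\mathcal L$ satisfies $\mathbb Ee^{\lambda\mathcal L}\le e^{\gamma h}\le e^{L}$. Hence $\Pr[\mathcal L>\varepsilon]\le e^{L-2L}\le\delta$, which implies $(\varepsilon,\delta)$-DP. ∎

**Proof of Theorem 5.4.** There are at most $I$ phases and at most $ITN$ sweeps.

*Good events.* Logistic noise has magnitude at least $u$ with probability at most $2e^{-u/b}$. There are at most $2M_jITN$ tests at scale $j$, and at most $IT$ tests in step (c). By a union bound, except with probability $0.6\nu$, every noise at scale $j$ has magnitude below $\theta_j-1$, and every noise in step (c) has magnitude below $\theta_0$.

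At the start of a sweep, let $V_j$ be the set of $z$ for which $Y=R\cap H_z$ violates one of the inequalities
$$D(Y)-e^\mu P(Y)\le2\theta_j,\qquad e^{-\mu}P(Y)-D(Y)\le2\theta_j .\tag{5}$$
If $\pi_j(V_j)\ge N^{-2}e^{-1-11K_j}$, then all $M_j$ fresh samples miss $V_j$ with probability at most $e^{-Z}\le1/Z$. So, except with probability $0.1\nu$, every such set is hit in its sweep. We assume both good events from now on.

*Each round ends with a sweep that has no positive test.* A positive test in step (b) implies $D(Y)\ge e^\mu P(Y)+1$ or $e^{-\mu}P(Y)\ge D(Y)+1$, according to its type. Summing over the disjoint sets that were moved,
$$D(R^+)\ge e^\mu P(R^+),\qquad P(R^-)\ge e^\mu D(R^-).\tag{6}$$
Step (d) therefore increases $P(U)$ by at most $n$, and $D(U)+P(U)\le n(T+2)<N$ throughout. Each positive test lowers $D(R)+P(R)$ by at least $1$. Hence fewer than $N$ sweeps of a round contain a positive test.

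*Each phase ends in step (c).* We show this together with the invariant that $D(U)\le n_s$ at the start of phase $s$. Consider the potential
$$\Psi=\sum_{a\in U}\Big(D(a)\ln\frac{D(a)}{P(a)}-D(a)+P(a)\Big)\ge0 .$$
Initially $\Psi\le n_s(\ln|\mathcal X|+1)\le6dLn_s$. By (6), step (d) lowers $\Psi$ by at least
$$D(R^+)\Big(\frac\mu2-e^{-\mu/2}+e^{-\mu}\Big)+D(R^-)\Big(e^\mu-e^{\mu/2}-\frac\mu2\Big)\ge\frac{\mu^2}8D(U\setminus R).$$
The noise in step (c) has magnitude below $\theta_0\le n_s/8$. A negative outcome thus implies $D(U\setminus R)\ge n_s/4$, and $\Psi$ then falls by at least $\mu^2n_s/32$. This can happen at most $192dL/\mu^2<T$ times, so a positive outcome occurs. It implies $D(U\setminus R)\le n_s/2$, which is the invariant for the next phase.

*Accuracy.* Fix $x,t,\sigma$ as in the theorem, and choose $j$ with $e^{-1/d'}\sigma_j\le\sigma\le\sigma_j$. Consider the last sweep of a phase. It has no positive test, so $R$ does not change during it and each of its samples satisfies (5). Therefore $\pi_j(V_j)<N^{-2}e^{-1-11K_j}$, and Lemma 5.1 gives $Q_{x,t,\sigma}(V_j)\le1/N$.

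Both left-hand sides in (5) are always at most $N$. Let $\phi(a)=\Phi((\langle a,x\rangle-t)/\sigma)$. Averaging over $z\sim Q_{x,t,\sigma}$ and using (2),
$$\sum_{a\in R}\big(D(a)-e^\mu w(a)\big)\phi(a)\le2\theta_j+1,\qquad\sum_{a\in R}\big(e^{-\mu}w(a)-D(a)\big)\phi(a)\le2\theta_j+1 .$$
The final sets $R$ of the phases are disjoint. Outside their union, $w$ vanishes and $D$ has mass less than $8\theta_0$. Rounding moves each row by at most $\sqrt d\,e^{-4L}\le\sigma/n$, so it changes $G_A$ by at most $1$. Summing over the phases gives $\tilde G\approx_{\mu,O(I\theta_j)}G_A$.

Finally, $\sigma_j\ge\sigma\ge e^{-2L}$ implies $K_j\le\min\{\sigma^{-2},5d'L\}$. By (3), $I\theta_j=O(L^2b\min\{d,\sigma^{-2}\})$, which is the stated bound. ∎

**Proof of Theorem 5.5.** Write $\ell$ as the sum of its restrictions to the two half-lines, each extended by zero. Both are $q$-losses, and the negative one is handled by replacing $x$ with $-x$. So assume that $\ell$ vanishes on $(-\infty,0]$. Put $\Lambda=\Lambda_d(\ell)\ge\ell(1)$.

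Fix $\omega\in[\mu,1/2]$ and let $\kappa=\omega/\sqrt{2L}$. Let $\xi\sim\mathcal N(0,1)$ and $\mathcal G=\{|\kappa\xi|\le\omega\}$, so that $\Pr[\mathcal G^c]\le e^{-L}$. For $|z|\le1$ define
$$\ell_\omega(z)=\mathbb E\Big[\ell\Big(\frac z{1+\kappa\xi}\Big)\mathbb 1_{\mathcal G}\Big],$$
$$g(z)=\int_{1/n}^2\Phi\Big(\frac{z-t}{\kappa t}\Big)\ell'(t)\,dt=\mathbb E\int_{1/n}^2\mathbb 1\{t(1+\kappa\xi)\le z\}\,\ell'(t)\,dt .$$
On $\mathcal G$, the inner integral equals $\big(\ell(z/(1+\kappa\xi))-\ell(1/n)\big)_+$. Off $\mathcal G$, it lies in $[0,\ell(2)]$. By convexity and the growth condition,
$$|g(z)-\ell_\omega(z)|\le\ell(1/n)+e^{-L}\ell(2)\le(1+2^q)\Lambda/n .\tag{7}$$

For $t\in[1/n,2]$ we have $\kappa t\in[e^{-2L},1]$. Integrating Theorem 5.4 at $(x,t,\kappa t)$ against $\ell'(t)\,dt\ge0$ gives
$$\tilde F^g(x)\approx_{\mu,\Delta_0}F^g_A(x),\qquad\Delta_0=\int_{1/n}^2\Gamma(\kappa t)\ell'(t)\,dt .$$
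Now $\min\{d,(\kappa t)^{-2}\}\le\kappa^{-2}\min\{d,t^{-2}\}$, and integration by parts gives
$$\int_0^2\min\{d,t^{-2}\}\,\ell'(t)\,dt=\frac{\ell(2)}4+2\int_{d^{-1/2}}^2\frac{\ell(t)}{t^3}\,dt=O_q(\Lambda L).$$
Theorem 5.4 at $(0,0,1)$ shows that $\|w\|_1\le2n+2\Gamma(1)$. By (7), replacing $g$ with $\ell_\omega$ therefore costs $O_q(\Lambda\Gamma(1))$. Altogether,
$$\tilde F^{\ell_\omega}(x)\approx_{\mu,\Delta_1}F_A^{\ell_\omega}(x),\qquad\Delta_1=O_q\Big(\frac{L^{11/2}\sqrt d\,\Lambda}{\omega^2\mu\varepsilon}\Big).$$

If $\ell$ is homogeneous, take $\omega=1/2$. Then $\ell_\omega=c\,\ell$ for a constant $c\ge\frac12(2/3)^q$, and dividing by $c$ proves part 1.

In general, take $\omega=\mu$. Monotonicity and the growth condition give
$$(1-e^{-L})(1+\mu)^{-q}\,\ell\le\ell_\omega\le(1-\mu)^{-q}\,\ell .$$
Hence $e^{-2q\mu}\ell\le\ell_\omega\le e^{2q\mu}\ell$, which proves part 2. ∎

**Proof of Corollary 5.6.** For $\ell(z)=|z|$ we have $\Lambda_d(\ell)=\sqrt d$. Run Algorithm 1 with parameter $\mu/2$, multiply each row by its weight, and compress with parameter $\mu/2$. Part 1 of Theorem 5.5 and homogeneity give the first claim. For any $\beta\in\mathcal C$,
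$$\begin{aligned}\|A\hat\beta_{-1}\|_1&\le e^\mu\big(\|\tilde A\hat\beta_{-1}\|_1+\Delta\|\hat\beta_{-1}\|_2\big)\\&\le e^\mu\big(\|\tilde A\beta_{-1}\|_1+\Delta\|\beta_{-1}\|_2\big)\le e^{2\mu}\|A\beta_{-1}\|_1+2e^\mu\Delta\|\beta_{-1}\|_2 .\end{aligned}$$
Since $2e^\mu\le4$, the second claim follows. ∎

## C Proofs for Section 6

Symbols introduced in this appendix are local to it. "With high probability" means with probability $1-o(1)$ as $d\to\infty$, uniformly under (4).

We use two standard bounds (Vershynin, 2018). An $a\times b$ standard Gaussian matrix has operator norm at most $\sqrt a+\sqrt b+\tau$, except with probability $e^{-\tau^2/2}$. An $a\times b$ matrix with independent, centred, $O(1)$-subgaussian rows has operator norm $O(\sqrt a+\sqrt b+\tau)$, except with probability $2e^{-\tau^2}$.

**Proof of Lemma 6.1.** Let $U=\hat W/\|\hat W\|_F$, or any fixed matrix of unit Frobenius norm if $\hat W=0$. When the estimator succeeds,
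$$\langle U,W\rangle\ge\|W\|_F-2\|\hat W-W\|_F\ge\|W\|_F-\sqrt m/5 .$$
In all cases $\langle U,W\rangle\ge-\|W\|_F$. Moreover, $\mathbb E(\|W\|_F-\sqrt m)^2\le\mathrm{Var}(\|W\|_F^2)/m\le2$. Therefore
$$\mathbb E\langle U,W\rangle\ge\Big(\frac23\cdot\frac45-\frac13\Big)\sqrt m-\sqrt2\ge\frac{\sqrt m}{10}.$$

Let $f(W)=\mathbb E[U\mid W]$ and $Z_i=\xi_i^\top Uu_i$. The gradient in $W$ of the log-likelihood of the records is $\sum_i\xi_iu_i^\top$. As $U$ is bounded, we may differentiate under the integral to get $\operatorname{div}f(W)=\sum_i\mathbb E[Z_i\mid W]$. Gaussian integration by parts then gives
$$\sum_i\mathbb EZ_i=k\,\mathbb E\langle f(W),W\rangle\ge k\sqrt m/10 .$$

Let $U'$ be computed after replacing record $i$ by a fresh record drawn given $W$, and let $Z_i'=\xi_i^\top U'u_i$. Since $U'$ is independent of $(\xi_i,u_i)$, the variable $Z_i'$ has mean $0$ and variance $1$.

Condition on $W$ and on all records, including the fresh one. Both $Z_i$ and $Z'_i$ are then bounded by $\|\xi_i\|_2\sqrt k$. Apply the DP inequalities to their upper and lower tails, integrate, and remove the conditioning. This gives
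$$\mathbb EZ_i\le\mathbb EZ_i'+(e^\varepsilon-1)\,\mathbb E|Z_i'|+2\delta\sqrt{mk}\le4\varepsilon .$$
Hence $4\varepsilon N\ge k\sqrt m/10$. ∎

**Proof of Theorem 6.2.** Replace $\ell$ by $\ell(z)+\ell(-z)$ and $\hat F$ by $\hat F(x)+\hat F(-x)$. This doubles $\Delta$ and does not decrease $\Lambda_d(\ell)$. So assume that $\ell$ is even and not identically zero. Let $\alpha>0$ be small in terms of $q$ and $\mu$, and let $d$ be large in terms of $\alpha$.

*Choice of scale.* Choose the integer $k\in[1,\alpha d]$ that maximises $k\,\ell(k^{-1/2})$, and put $\ell_0=\ell(k^{-1/2})>0$. For $\tau\in[d^{-1/2},1]$, compare $k$ with $k'=\lfloor\min\{\tau^{-2},\alpha d\}\rfloor$. Since $k'^{-1/2}\ge\tau$,
$$k\ell_0\ge\tfrac12\min\{\tau^{-2},\alpha d\}\,\ell(\tau).$$
It follows that $k\ell_0\ge\alpha\Lambda_d(\ell)/2$, and that $\ell(\tau)\le2k\ell_0\tau^2$ for $\tau\in[(\alpha d)^{-1/2},1]$. For all smaller $\tau\ge0$, convexity gives $\ell(\tau)\le\sqrt k\,\tau\ell_0$. Thus
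$$\ell(z)\le\ell_0\big(\sqrt k\,|z|+2kz^2\big)\qquad\text{for }|z|\le1 .\tag{8}$$
Let $m=d-k$ and $N=\lfloor k\sqrt m/(50\varepsilon)\rfloor$. Note that $N/k\to\infty$, so $k\le\alpha N$. It suffices to show that $\Delta>\sqrt\alpha\,\ell_0N$. Suppose otherwise.

*The dataset.* Draw records as in Lemma 6.1 and form the rows $a_i=\frac16(u_i/\sqrt k,\ v_i/\sqrt m)$. Replace any row of norm above $1$ by zero, and pad with zero rows. Let $\Xi$ be the matrix with rows $\xi_i$. With high probability,
$$\|W\|_{\rm op}\le3\sqrt{m/k},\qquad\max_i\|\xi_i\|_2\le2\sqrt m,\qquad\|\Xi\|_{\rm op}\le\sqrt N+2\sqrt m,$$
$$\frac1N\sum_i|\langle h,u_i\rangle|\ge\frac{\|h\|_2}2\quad\text{for all }h\in\mathbb R^k .$$
For the last bound, Khintchine's inequality gives expectation at least $\|h\|_2/\sqrt2$. Symmetrisation and contraction bound the expected uniform deviation over unit $h$ by $4\sqrt{k/N}=o(1)$.

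Assume these events, and assume that the release is accurate. Then $\|v_i\|_2\le5\sqrt m$, so no row was replaced.

*The estimator.* For $\|W'\|_{\rm op}\le3\sqrt{m/k}$ and a unit vector $f\in\mathbb R^m$, let $x(W',f)=\frac14(-\sqrt{k/m}\,W'^\top f,\ f)$. This vector lies in the unit ball, and
$$\langle a_i,x(W',f)\rangle=\frac{f^\top(W-W')u_i}{24\sqrt m}+z_i,\qquad z_i=\frac{\langle\xi_i,f\rangle}{24\sqrt m}.$$
The bound on $\Xi$ gives $k\sum_iz_i^2\le k(N/d+1)\le2\alpha N$, and hence $\frac1N\sum_i|z_i|\le\sqrt{2\alpha/k}$. By (8), $F_A^\ell(x(W,f))\le6\sqrt\alpha\,\ell_0N$ for every $f$.

Let $\hat W$ be any admissible $W'$ such that $\hat F(x(W',f))\le7e^\mu\sqrt\alpha\,\ell_0N$ for every $f$, or $0$ if there is none. On our events $W$ itself qualifies, so
$$F_A^\ell(x(\hat W,f))\le8e^{2\mu}\sqrt\alpha\,\ell_0N\qquad\text{for every unit }f .\tag{9}$$

Suppose that $\|\hat W-W\|_F>\sqrt m/10$. The difference has rank at most $k$, so some unit $f$ has $\|(W-\hat W)^\top f\|_2\ge\frac1{10}\sqrt{m/k}$. For $x=x(\hat W,f)$,
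$$\frac1N\sum_i|\langle a_i,x\rangle|\ge\frac{1/480-\sqrt{2\alpha}}{\sqrt k}\ge\frac1{500\sqrt k}.$$
Jensen's inequality and the growth condition give $F_A^\ell(x)\ge500^{-q}\ell_0N$. For small $\alpha$ this contradicts (9).

So $\hat W$ is an $(\varepsilon,\delta)$-DP estimator that succeeds with probability at least $3/4-o(1)$. It uses fewer than $k\sqrt m/(40\varepsilon)$ records, contradicting Lemma 6.1. ∎

**Proof of Theorem 6.3.** Let $k=m=\lfloor d/3\rfloor$ and $N=\lfloor k^{3/2}/(50\varepsilon)\rfloor$. Let $M^2=C_0\ln(d/\varepsilon)$ for a large absolute constant $C_0$, and let $\alpha>0$ be a small absolute constant. Let $G$ be the largest power of two with
$$\sqrt G\le\min\{\alpha/(\mu M^2),\ \sqrt k/M\}.$$
If the right-hand side is below $1$, the claimed bound is $O(d/\varepsilon)$ and follows from Theorem 6.2 with $\mu=1/2$. Otherwise it suffices to show that $\Delta>\alpha\sqrt G\,N/(M\sqrt k)$. Suppose not.

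*The dataset.* Draw $G$ independent instances of Lemma 6.1, with matrices $W_g$ and $N$ records each. A record $y_i=(u_i,v_i)$ in group $g$ gives the row $\frac16(e_g,\ y_i/\sqrt k)\in\mathbb R^{G+2k}$. Replace rows of norm above $1$ by zero, and pad with zero rows and columns.

With high probability, all $\|W_g\|_{\rm op}\le3$ and all $\|\xi_i\|_2\le2\sqrt k$, so no row is replaced. Given such matrices $W_g$, the $y_i$ are independent, centred and $O(1)$-subgaussian. So, with high probability, the matrix of all records has operator norm $O(\sqrt{GN})$. By a union bound with $\tau^2=k+2j\ln(GN)$, every set of $j$ records also forms a matrix of squared norm $O(k+j\ln(GN))\le O(k)+jM^2$.

For a unit vector $f\in\mathbb R^{2k}$ write $z_i=\langle y_i,f\rangle$. Apply the first bound to all records and the second to those with $|z_i|>M$. This gives, for all $f$,
$$\sum_i|z_i|=O(GN),\qquad\sum_i(z_i^2-M^2)_+=O(k).\tag{10}$$
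Assume these events, and assume that the release is accurate.

*Extracting quadratic forms.* For $t\in[-M,M]^G$, the vector $x=\frac12(-t/\sqrt k,\ f)$ lies in the unit ball, and
$$12\sqrt k\,\|Ax\|_1=\sum_g\sum_{i\in g}|z_i-t_g|=O(GNM).$$
The release determines this sum within $O(\sqrt k\Delta+\mu GNM)$. We use the identity
$$\mathbb E_{t\sim\mathrm{Unif}[-M,M]}|z-t|-\mathbb E_{t\sim\mathrm{Unif}\{\pm M\}}|z-t|=\frac{\min\{z^2,M^2\}-M^2}{2M}.$$
Given $s\in\{\pm1\}^G$, draw $t_g$ from the first law when $s_g=1$ and from the second when $s_g=-1$, and average the released values. Subtract the average obtained with the two laws exchanged. After rescaling and adding a known constant, this estimates $\sum_gs_g\sum_{i\in g}\min\{z_i^2,M^2\}$.

Let $C_g=\sum_{i\in g}y_iy_i^\top$. By (10), we have estimated $f^\top(\sum_gs_gC_g)f$ for all unit $f$ within
$$\rho=O\big(M\sqrt k\Delta+\mu GNM^2+k\big)=O(\alpha\sqrt G\,N).$$
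The last step uses the assumed bound on $\Delta$, the choice of $G$, and $k=o(N)$. Choose any symmetric matrix consistent with these estimates. It is within $2\rho$ of $\sum_gs_gC_g$ in operator norm, and so within $2\rho\sqrt{2k}$ in Frobenius norm.

*Reconstruction.* Let $s$ range over the rows of a $G\times G$ Hadamard matrix, and invert that matrix. By Parseval's identity, the resulting estimates satisfy
$$\frac1G\sum_g\|\hat C_g-C_g\|_F^2\le\frac{8k\rho^2}G=O(\alpha^2kN^2).$$
For small $\alpha$, at least $95\%$ of the groups thus have $\|\hat C_g-C_g\|_F\le N\sqrt k/20$.

The lower-left block of $C_g/N$ is $\frac1N\sum_{i\in g}v_iu_i^\top$. Its expected squared Frobenius distance from $W_g$ is at most $2k^2/N=o(k)$. Hence, for some fixed $g$, the lower-left block of $\hat C_g/N$ is within $\sqrt k/10$ of $W_g$ with probability at least $0.95\cdot\frac34-o(1)>\frac23$. Treating the other groups as internal randomness gives a DP estimator that contradicts Lemma 6.1. ∎

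**Proof of Theorem 6.4.** We use two known results.

- One-way functions yield signature schemes that are existentially unforgeable under chosen-message attacks (Rompel, 1990).
- There are a constant $\gamma>0$ and three polynomial-time maps with the following properties. The first sends a circuit to a multigraph and a rational number $\theta\in[\gamma,1]$. The second sends a satisfying input to a cut containing at least a $\theta$ fraction of the edges. The third sends any cut containing at least a $\theta-\gamma$ fraction of the edges to a satisfying input. This is the witness-preserving PCP theorem used by Ullman and Vadhan (2011), composed with the reduction to Max-Cut of Papadimitriou and Yannakakis (1991).

Apply the second result to the circuit that verifies message–signature pairs under a given key, with security parameter $\kappa$. Add two new vertices $\mathsf s,\mathsf t$. Pad with isolated vertices so that the total number $v\ge\kappa$ is a fixed polynomial in $\kappa$.

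*The gadget.* Let $(u,u')$ be a uniformly random edge with a random orientation. Define matrices $M$ and $N$, whose rows are scaled differences of coordinates, by
$$\|Mf\|_1=\mathbb E\big(|f_{\mathsf s}-f_u|+|f_u-f_{\mathsf t}|\big),\qquad\|Nf\|_1=|f_{\mathsf s}-f_{\mathsf t}|+\mathbb E|f_u-f_{u'}| .$$
In each matrix, the Euclidean norms of the rows sum to at most $2\sqrt2<3$.

Let $f\in\{0,1\}^v$. If $f_{\mathsf s}=f_{\mathsf t}$, the triangle inequality gives $\|Nf\|_1\le\|Mf\|_1$. Otherwise $\|Mf\|_1=1$, and $\|Nf\|_1$ equals $1$ plus the fraction of edges cut.

For real $f$, both quantities are integrals of their values on the threshold cuts of $f$. Put $\rho=1+\theta-\gamma\ge1$. If $\|Nf\|_1>\rho\|Mf\|_1$, then some threshold cut satisfies the same inequality. That cut yields a valid message–signature pair.

*Tensoring.* Fix an even integer $k$ with $(1+\gamma/2)^k\ge2C$, so that $(1+\theta)^k\ge2C\rho^k$. Let $d=v^k$. Suppose that $f\in\mathbb R^d$ satisfies
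$$\|N^{\otimes k}f\|_1>\rho^k\|M^{\otimes k}f\|_1 .\tag{11}$$
Change the factors from $M$ to $N$ one at a time. At some position the norm grows by more than a factor $\rho$. Apply the other $k-1$ factors of that step to $f$, and let $f'\in\mathbb R^v$ range over the fibres of the result along this position. Then $\sum_{f'}\|Nf'\|_1>\rho\sum_{f'}\|Mf'\|_1$, so some fibre yields a valid pair. As $k$ is constant, it can be found in polynomial time.

*The forger.* Request signatures on $n=d^{e_0}$ independent uniform messages in $\{0,1\}^\kappa$. Encode pair $i$ as a cut $f_i\in\{0,1\}^v$ that separates $\mathsf s$ from $\mathsf t$. Run the mechanism on the rows $a_i=f_i^{\otimes k}/\sqrt d$, which lie in the unit ball.

If the output is accurate, summing its guarantee over the rows $x$ of $N^{\otimes k}$, and then over those of $M^{\otimes k}$, gives
$$\sum_j\|N^{\otimes k}\tilde a_j\|_1\ge\frac n{\sqrt d}\Big((1+\theta)^k-\frac{3^k}{\sqrt d}\Big),\qquad\sum_j\|M^{\otimes k}\tilde a_j\|_1\le\frac n{\sqrt d}\Big(C+\frac{3^k}{\sqrt d}\Big).$$
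For large $\kappa$, some row $\tilde a_j$ therefore satisfies (11). The forger thus obtains a valid pair with probability at least $2/3$.

This pair is computed from $\tilde A$ and the verification key alone. If row $i$ is replaced by zero, the pair is independent of message $i$. By privacy, in the real run it contains message $i$ with probability at most $e\,2^{-\kappa}+1/(10n)$. So with probability at least $2/3-1/10-o(1)$, the forger holds a valid signature on a new message. This contradicts unforgeability. ∎
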